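\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The optimal error rate for private joint frequency estimation\\ against arbitrary semi-honest coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the features of $N$ individuals are perturbed one at a time, the variance of a $k$-way joint frequency estimate grows like $N/\eps^{2k}$. We determine how much of this cost is unavoidable when each feature is stored by a separate holder. The holders use private channels, follow the protocol and have unlimited computing power. We require $\eps$-differential privacy whenever the honest holders form a set in a prescribed family and all the others collude.

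For every fixed family, every fixed counting query on finite alphabets, all $N$ and all $\eps\le1$, the minimax mean squared error has order $\min\{N^2,N/\eps^{2(m-1)}\}$ if $m\ge2$, and $\min\{N^2,1/\eps^2\}$ if $m=1$. Here $m$ is the largest number of pairwise disjoint sets of the family that meet a common interaction term of the query. For a $k$-way frequency with at least $h$ honest holders out of $k$, it equals $\lfloor k/h\rfloor$. The constants depend on the query and the family, and are large. The protocol deals secret roles to the holders, together with random signs that cancel whenever the roles fail to provide protection.
\end{abstract}

\section{Introduction}

Much of the value of personal data lies in the relations between features, and these features are often collected by different organizations. Differential privacy~\cite{DMNS} measures what is disclosed when they are analyzed together. The simplest way to achieve it is to perturb each feature separately by randomized response~\cite{Warner}.

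Carette~\cite{Carette} gave closed formulas for the joint frequency estimators obtained in this way, and for their covariances. The formulas show the cost of the approach. With a budget $\eps\le1$ per feature, each additional feature multiplies the variance by a factor of order $1/\eps^2$. A $k$-way count on $N$ rows therefore has variance of order $N/\eps^{2k}$, whereas a trusted curator achieves $1/\eps^2$.

Separate perturbation protects each holder even if all the others collude. If instead a strict majority of the holders is honest, secure computation can replace the curator~\cite{BGW,ODO}. Many natural assumptions lie between these two, for instance that two of five organizations keep to themselves what they see. In this range general secure computation is impossible without hardness assumptions~\cite{CK}. To our knowledge the attainable accuracy was not known.

In this paper we find its order in $N$ and $\eps\le 1$, for every fixed counting query and every fixed family of possible honest sets. The holders are semi-honest and computationally unbounded. The answer depends on a single integer $m$, which counts disjoint honest sets. If at least $h\le k/2$ of the $k$ holders are honest, the best mean squared error for a $k$-way count has order
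\[
\min\bigl\{N^2,\ N/\eps^{2(\lfloor k/h\rfloor-1)}\bigr\}.
\]
In particular, as soon as more than a third of the holders are honest, a joint frequency of any fixed order can be estimated at the two-holder rate $N/\eps^2$.

The main contribution is the protocol. Splitting the noise among the holders gives an exponent governed by the fraction $k/h$, and fixed committees are limited by the chromatic number of the Kneser graph. For two honest holders out of five, both give $N/\eps^4$. We reach $N/\eps^2$ by choosing committees secretly and allowing the choice to fail. Each holder multiplies the result by a random sign, whose mean is proportional to a Taylor coefficient of $\sqrt{1+\xi}$. When the choice fails, the signs of two honest participants form a perfect mask. The product of all the signs nevertheless has a nonzero mean, so the query can still be estimated.

\section{Background and notation}

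\begin{table}[h]
\centering
\begin{tabular}{lll}
$N$, $k$ & numbers of rows and of holders & Section \ref{s-dp}\\
$\HH$ & family of possible sets of honest holders & Definition \ref{d-dp}\\
$t_f$, $R^*$ & counting query and its minimax error & Section \ref{s-query}\\
$m$ & packing number of the query & Definition \ref{d-m}\\
$\ell$, $w_r$ & order of a deal and means of its signs & Definition \ref{d-ops}\\
$\lambda$ & mean of the noise signs in the protocol & Section \ref{s-protocol}\\
$\tau$, $s$ & $\tanh(\eps/2)$ and $1-\tau^2$ & Section \ref{s-sum}
\end{tabular}
\caption{Notation}
\end{table}

\subsection{Differential privacy against coalitions}\label{s-dp}

A dataset $x$ has rows $x_1,\dots,x_N$ in a product $\mathcal X_1\times\dots\times\mathcal X_k$ of finite sets. Holder $j\in[k]$ knows column $j$ and has an independent private random tape. A \emph{protocol} has any finite number of rounds. In each round every holder sends a private message to every other holder. At the end one holder publishes an estimate $\hat t$. Messages and estimates range over countable sets.

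All holders follow the protocol, but a coalition may pool what it sees. Its \emph{view} consists of its columns, its tapes, the messages it receives, and $\hat t$. Holders outside the coalition are called \emph{honest}.

\begin{definition}\label{d-dp}
Let $\HH$ be a family of nonempty subsets of $[k]$. A protocol is \emph{$(\eps,\delta)$-private for $\HH$} if, for every $H\in\HH$, the view $V$ of $[k]\setminus H$ satisfies
\[
P_x(V\in E)\le e^\eps P_{x'}(V\in E)+\delta
\]
for all events $E$ and all $x,x'$ that differ only in one row and only in columns of $H$. When $\delta=0$ we call it \emph{$\eps$-private}.
\end{definition}

\subsection{Randomized response and secure summation}\label{s-sum}

A \emph{sign} is a random variable with values $\pm1$. Randomized response multiplies a value in $\{\pm1\}$ by an independent sign of mean $\lambda\ge0$. This is $\eps$-private when $\lambda\le\tau:=\tanh(\eps/2)$. We put $s=1-\tau^2$. For $\eps\le1$ we have $\eps/3\le\tau\le\eps/2$ and $s>3/4$.

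A \emph{summation protocol} has a bounded number of steps. At each step every party contributes an element of a finite abelian group, and only the sum is announced. A contribution is a function of the party's tape, its input and the earlier sums. The group may be $\{\pm1\}$ under multiplication. We use three standard facts.

\begin{enumerate}
\item[(F1)] Holders can run a summation protocol over private channels~\cite{Benaloh,Chaum}. Each one splits its contribution into $k$ uniformly random additive shares and distributes them. Each then sends to all the total of the shares it holds. The law of the messages seen by any coalition depends only on its own contributions and on the sum.
\item[(F2)] A summation protocol can carry private messages. The sender contributes the message and the receiver contributes a fresh uniform pad. The receiver recovers the message, while the sum alone is uniform.
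\item[(F3)] Parties with private channels can compute any function of inputs from finite sets, using uniform tapes on finite sets, with the following guarantee. The view of any coalition of fewer than half of them has a law that depends only on its inputs and on the output~\cite{BGW,AL}.
\end{enumerate}

\subsection{Joint frequencies and interactions}\label{s-query}

A real function $f$ of a row defines the counting query $t_f(x)=\sum_n f(x_n)$. A $d$-way joint frequency is the case where $f$ indicates that $d$ given features take given values. The minimax error is
\[
R^*(N,\eps,\delta)=\inf\ \max_x\ \E\,(\hat t-t_f(x))^2,
\]
where the infimum is over protocols that are $(\eps,\delta)$-private for $\HH$.

\begin{definition}\label{d-m}
A nonempty set $S\subseteq[k]$ is an \emph{interaction} of $f$ if some mixed difference of $f$ in the features of $S$ is nonzero. That is, one can choose two values for each feature in $S$, and one for every other feature, so that the alternating sum of $f$ over the resulting $2^{|S|}$ rows is nonzero.

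The \emph{packing number} $m=m(f,\HH)$ is the largest number of pairwise disjoint members of $\HH$ that all meet one and the same interaction.
\end{definition}

A nonempty subset of an interaction is again an interaction. If $m=0$, then $f$ depends on no protected feature, and we exclude this case.

\subsection{Previous work}

Amorino and Gloter~\cite{AG} proved that the rate $N/\eps^{2k}$ is optimal when each entry passes through its own channel. Kairouz, Oh and Viswanath~\cite{KOV} proved that randomized response is optimal when each party holds one bit and all the others collude. Cohen-Addad et al.~\cite{CKMZ} count patterns in vertically split data by a generalized randomized response.

For two holders of whole columns, McGregor et al.~\cite{MMPRTV} showed that inner products need error close to $\sqrt N$ at constant $\eps$; see also~\cite{HMST}. Correlation and regression with two holders are studied in~\cite{CAC,ACC}. Distributed noise and privacy against coalitions go back to~\cite{ODO,BNO}. Cadambe et al.~\cite{CDJC} study approximate private multiplication without an honest majority, in a model where the inputs are encoded and sent to computing nodes.

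For exact secure computation, Hirt and Maurer~\cite{HM} showed that all functions can be computed precisely when any two honest sets intersect. The upper bound for $m=1$ is essentially a consequence of their theorem. We borrow their virtual parties and their recursion on the family of honest sets. Secretly assigned roles also appear in~\cite{YOSO}, and signed weights that imitate nonexistent graph colorings appear in~\cite{CZ}. The signed deal below, which carries the recursion past $m=1$, is new to our knowledge.

Our lower bound starts by merging holders into groups, which is the partition argument of Chor and Kushilevitz~\cite{CK}. Such arguments do not characterize exact privacy~\cite{CI}, but they turn out to give the right rate here. We then use the product form of posteriors as in~\cite{MMPRTV}, and a separately concave potential in the manner of~\cite{MI}. The reduction from correlated to independent data is similar to one in~\cite{HLPS}.

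\section{Optimal error rates for joint frequencies}

\subsection{The rates}

\begin{theorem}\label{t-main}
Fix $f$ and $\HH$ with $m=m(f,\HH)\ge1$, and put
\[
\Psi(N,\eps)=\begin{cases}\min\{N^2,\ 1/\eps^{2}\}&\text{if } m=1,\\[2pt]
\min\{N^2,\ N/\eps^{2(m-1)}\}&\text{if } m\ge2.\end{cases}
\]
There are constants $c,C>0$, depending only on $f$ and $\HH$, such that
\[
c\,\Psi(N,\eps)\le R^*(N,\eps,\delta)\le C\,\Psi(N,\eps)
\]
for all $N\ge1$, $0<\eps\le1$ and $0\le\delta\le\eps^{\max\{1,\,2m-2\}}/10$.
\end{theorem}

The upper bound is proved in Appendix~\ref{a-upper} and the lower bound in Appendix~\ref{a-lower}.

For example, let $\HH$ consist of all sets of at least $h$ holders, and let $t_f$ be a $d$-way joint frequency on alphabets of size at least two. The interactions are the nonempty sets of queried features, so
\[
m=\min\{d,\ \lfloor k/h\rfloor\}.
\]

The same construction gives the optimal order for a single row.

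\begin{theorem}\label{t-single}
Let $N=1$, let all features take values $\pm1$, and let $f$ be their product. Let $m\ge1$ be the largest number of pairwise disjoint members of $\HH$, and let $0<\eps\le1$. Some $\eps$-private protocol publishes a sign $y$ with $\E_x y=\beta f(x)$ for every $x$, where $\beta\ge c\,\eps^m$ and $c>0$ depends only on $\HH$. Every $\eps$-private protocol that publishes a sign $y$ has $\E[yf(x)]\le\tau^m$ for uniform $x$.
\end{theorem}

See Appendix~\ref{a-single} for the proof.

\subsection{The upper bound}

\subsubsection{Committees and deals}

We add \emph{virtual parties} to a summation protocol. They have no input, their tapes are uniform on finite sets, and they contribute nothing until they are created. The word \emph{party} covers both holders and virtual parties. Given the honest holders, the rules below declare each virtual party honest or dishonest. These labels serve only in the analysis.

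\begin{definition}\label{d-ops}
A \emph{construction} is a fixed finite list of operations of the following two kinds. Each uses parties that already exist.
\begin{itemize}
\item A \emph{committee} on a nonempty set $K$ of parties creates one party. It is honest if more than half of $K$ is honest.
\item A \emph{deal of order $\ell\ge2$} uses $2\ell+1$ distinct parties in a fixed order, called \emph{hosts}. It creates $\ell(2\ell+1)$ parties, called \emph{cards}. Of these, $2\ell+1$ are red and $(\ell-1)(2\ell+1)$ are blue. Using a fresh part of its tape, each host draws a uniformly random \emph{hand} of $\ell$ cards, and then a sign of mean
\begin{equation}\label{e-w}
w_r=\binom{1/2}{r}\Big/\binom{\ell}{r},
\end{equation}
where $r$ is the number of red cards in its hand. The sum of the indicator vectors of the hands is announced, modulo $2\ell+2$. The deal \emph{succeeds} if each card was drawn exactly once. A card is then honest if its host is. If the deal fails, the construction stops, and neither these cards nor any later party is created.
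\end{itemize}
If a successful deal has at least two honest hosts, the first two are its \emph{pair}. The deal \emph{cancels} if its pair exists and holds between $2$ and $\ell$ red cards in total.
\end{definition}

The numbers $w_r$ are rational and lie in $[-1,1]$, so the signs can be drawn from finite tapes. The next lemma shows that the holders can simulate the virtual parties.

\begin{lemma}\label{l-remove}
Consider a summation protocol among the holders and the virtual parties of finitely many constructions. For a set $H$ of honest holders, let the \emph{ideal view} consist of the announced sums and the identities, tapes and inputs of all dishonest parties. There is a protocol among the holders alone that produces these sums with the same joint law and has the following property. For every $H$, the view of $[k]\setminus H$ can be generated from the ideal view by a randomized map that does not depend on the dataset.
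\end{lemma}

The proof is in Appendix~\ref{a-remove}. The means \eqref{e-w} are chosen for two properties, proved in Appendix~\ref{a-deal}.

\begin{lemma}\label{l-deal}
Condition a deal of order $\ell$ on success.
\begin{enumerate}
\item[(i)] Fix two hosts, and condition on the hands and signs of all the others. If the two hosts hold between $2$ and $\ell$ red cards in total, the product of their two signs is uniform.
\item[(ii)] The product of all $2\ell+1$ signs has mean
\[
\kappa_\ell=-2\ell\binom{\ell+1/2}{2\ell+1}\Big/\binom{\ell(2\ell+1)}{2\ell+1}\ne0 .
\]
\end{enumerate}
\end{lemma}

The central step replaces an arbitrary family of honest sets by $m$ parties, one of which is honest unless a deal cancels.

\begin{lemma}\label{l-servers}
Let $m\ge1$, and let $\FF$ be a family of nonempty sets of existing parties with no $m+1$ pairwise disjoint members. There is a construction that creates, among others, $m$ distinct parties called \emph{servers}, with the following property. If some member of $\FF$ consists of honest parties, all deals succeed and no deal cancels, then some server is honest. For $m=1$ the construction has no deals.
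\end{lemma}

Appendix~\ref{a-servers} gives the proof.

\subsubsection{The protocol}\label{s-protocol}

It suffices to treat a product $\chi(x_n)=\prod_{j\in S}\chi_j(x_{nj})$, where $S$ is an interaction and each $\chi_j$ takes values $\pm1$ (Appendix~\ref{a-accuracy}). Apply Lemma~\ref{l-servers} to
\[
\FF=\{H\in\HH: H\cap S\ne\emptyset\}.
\]
Let $\kappa\neq0$ be the probability that all deals succeed, multiplied by the numbers $\kappa_\ell$ of all the deals. It does not depend on $N$ or $\eps$. Choose a rational $\lambda\in[\eps/4,\eps/3]$.

\begin{enumerate}
\item For each row $n$, run an independent copy of the construction. If a deal fails, drop the row and put $z_n=0$.
\item Otherwise let $\sigma_n$ be the product of all signs drawn in the deals for this row. The first $m-1$ servers draw signs $\nu_{n1},\dots,\nu_{n,m-1}$ of mean $\lambda$. The last server draws a uniform sign $\nu_{nm}$. One summation in $\{\pm1\}$ announces
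\[
y_n=\chi(x_n)\,\sigma_n\,\nu_{n1}\cdots\nu_{nm}.
\]
The last server privately computes $z_n=y_n\nu_{nm}$.
\item Each holder $j$ draws an integer $\eta_j$ with $P(\eta_j=a)\propto e^{-\eps|a|/2}$. One summation announces $\sum_nz_n+\sum_j\eta_j$ modulo $4N+1$. Let $Z$ be its representative in $[-2N,2N]$. The estimate is $\hat t=Z/(\kappa\lambda^{m-1})$.
\end{enumerate}

A row is protected by a canceling deal, by the noise of one of the first $m-1$ servers, or by the aggregation performed by the last server.

\subsection{The lower bound}

Disjoint honest sets reduce the problem to a \emph{broadcast protocol} with $m$ holders. In such a protocol the holders speak in turn, and the whole transcript $\pi$ is $(\eps,\delta)$-differentially private with respect to the change of any one entry. The following estimate holds for any finite number of rounds.

\begin{lemma}\label{l-info}
Let $m\ge2$ holders run such a protocol on independent uniform entries $x_{nj}\in\{\pm1\}$. Then
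\[
\E\Bigl(\E\Bigl[\sum_{n=1}^N\prod_{j=1}^m x_{nj}\Bigm|\pi\Bigr]\Bigr)^2\le N\gamma,
\qquad \gamma=5m\tau^{2(m-1)}+2^{m+1}m^2\delta .
\]
\end{lemma}

This is proved in Appendix~\ref{a-info}.

\section{Validation and discussion}

\subsection{Two honest holders out of five}

The smallest case where $h<k/2$ does not divide $k$ can be checked by hand. One deal of order $2$ suffices. Each of the five holders receives two of ten cards, five red and five blue. The sign means are
\[
(w_0,w_1,w_2)=(1,\ 1/4,\ -1/8).
\]
The two servers are the committee on the red cards and the committee on the blue cards.

Two honest holders have four cards. If three of these have the same color, the server of that color is honest. Otherwise they have two cards of each color. The coalition cannot tell which of the six ways of splitting them occurred, and the product of the two signs has mean
\[
\tfrac16\,(2w_0w_2+4w_1^2)=0 .
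\]
On the other hand, the coefficient of $\xi^5$ in $(1+\xi/2-\xi^2/8)^5$ is $(2-20+15)/64=-3/64$. The product of all five signs therefore has mean $-3/(64\cdot252)\ne0$, in agreement with Lemma~\ref{l-deal}.

\subsection{Comparison with standard methods}

Let at least $h$ holders be honest, with $k\ge2h$. There are two standard ways to improve on per-feature perturbation.

The first is to let one holder mask and aggregate, while each of the others contributes a noise sign of mean $\lambda^{1/h}$. This gives error of order $N/\eps^{2(k-1)/h}$.

The second is to use committees without deals. By induction, no party is then honest for two disjoint choices of $H$. The servers thus color the $h$-subsets of $[k]$ so that disjoint sets get different colors. By Lov\'asz's theorem~\cite{Lovasz} this requires $k-2h+2$ servers, against $\lfloor k/h\rfloor$ in Lemma~\ref{l-servers}. Table~\ref{tab} compares the resulting exponents.

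\begin{table}[h]
\centering
\begin{tabular}{ccccc}
$(k,h)$ & per feature & shared noise & fixed committees & Theorem \ref{t-main}\\\hline
$(4,2)$&8&3&2&2\\
$(5,2)$&10&4&4&2\\
$(6,2)$&12&5&6&4\\
$(8,3)$&16&$14/3$&6&2\\
$(29,10)$&58&$28/5$&20&2
\end{tabular}
\caption{The exponent $a$ in the error $N/\eps^a$ of a $k$-way frequency, for large $N$.}\label{tab}
\end{table}

\subsection{Range of the result}

For $m\ge2$, the range of $\delta$ in Theorem~\ref{t-main} cannot be enlarged by more than a constant factor. Indeed, publishing each row with probability $\delta$ is $(0,\delta)$-private and gives error $O(N/\delta)$.

The constants are not uniform in $k$. The recursion in Lemma~\ref{l-servers} creates many deals, so $|\kappa|$ is very small. The protocol as written beats the standard methods only for very small $\eps$. It also relies on every holder following the rules.

\section{Conclusion}

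For semi-honest holders and $\eps\le1$, the order of the error of every fixed counting query is determined by a packing number of the honest sets. The partition bound is always attained, including when no fixed assignment of roles can attain it.

Two questions remain. One is the best dependence of the constants on $k$, which will decide whether signed deals have practical use. The other is whether the same rates hold when dishonest holders may deviate from the protocol.

\appendix

\section{Removal of the virtual parties}\label{a-remove}

\begin{proof}[Proof of Lemma~\ref{l-remove}]
List the operations of all constructions in order, and remove them from last to first. Each removal preserves the law of the existing sums. We check that the new ideal view can be generated from the old one without further access to the dataset. When only holders remain, (F1) finishes the proof.

\emph{Removing a deal.} Keep the step that announces the sum of the indicator vectors. Give each host an additional independent tape for every card. If the deal succeeds, each host runs the cards in its hand on the corresponding tapes, and adds their contributions to its own.

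The tapes in use are uniform and independent of the hands, so the sums have the same law as before. The additional tapes of dishonest hosts are the tapes of the dishonest cards, together with unused independent tapes. They can therefore be generated from the old ideal view.

\emph{Removing a committee.} Let $v$ be the committee on $K$, with tape $r$ uniform on $\mathbb Z_M$. Give each $i\in K$ an independent uniform $r_i\in\mathbb Z_M$, and put $r=\sum_ir_i$.

At any step after its creation, $v$ contributes $g(r)$, where the function $g$ is determined by the earlier sums of the old protocol. Before this step, the members of $K$ draw fresh uniform group elements $\omega_i$. They use (F2) and (F3) to compute among themselves
\[
o=g\Bigl(\sum_ir_i\Bigr)+\sum_i\omega_i .
\]
Each member adds $-\omega_i$ to its own contribution, and the first member also adds $o$. The old sums are unchanged. Only finitely many steps and finite uniform tapes have been added.

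Let $E$ denote all the added randomness. The old sums depend on $E$ only through $r$. The labels of the members of $K$ are determined by earlier deals and are independent of $E$. The new part of the ideal view consists of the added sums and the added tapes of dishonest members. It is a function of $E$, the old sums and these labels.

If $v$ is dishonest, the old ideal view contains $r$. We sample $E$ given $r$ and compute the new part.

If $v$ is honest, fewer than half of the members are dishonest. Condition on all the old tapes, which fixes $r$ and the successive functions $g$. The shares $r_i$ of the dishonest members are uniform, and each output $o$ is uniform because it contains a fresh honest pad. By (F3), the law of their view of the computations does not depend on $r$. The added sums are messages masked by pads. When the receiver is dishonest, both message and pad are known to the dishonest members. Otherwise the sum is independent and uniform. Hence we may generate the new part using the same functions $g$ and $r=0$.

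If $v$ is never created, the added tapes are unused and independent.
\end{proof}

\section{Proof of the upper bound}\label{a-upper}

\subsection{Proof of Lemma~\ref{l-deal}}\label{a-deal}

Work with formal power series, and write $[\xi^a]$ for the coefficient of $\xi^a$. Put
\[
p(\xi)=\sum_{r=0}^{\ell}\binom{\ell}{r}w_r\xi^r=\sum_{r=0}^{\ell}\binom{1/2}{r}\xi^r=\sqrt{1+\xi}-q(\xi).
\]
The series $q$ is divisible by $\xi^{\ell+1}$. Given success, the hands form a uniform ordered partition of the cards. The signs are independent given the hands.

(i) The union of the two hands is determined by the conditioning, and its division into two hands is uniform. If it contains $a$ red cards, the product of the two signs has mean
\[
\sum_r\frac{\binom{\ell}{r}\binom{\ell}{a-r}}{\binom{2\ell}{a}}\,w_rw_{a-r}=\frac{[\xi^a]\,p^2}{\binom{2\ell}{a}} .
\]
Since $p^2\equiv1+\xi$ modulo $\xi^{\ell+1}$, this vanishes for $2\le a\le\ell$.

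(ii) The numbers of red cards in the hands are multivariate hypergeometric. The product of all the signs therefore has mean $[\xi^{2\ell+1}]\,p^{2\ell+1}\big/\binom{\ell(2\ell+1)}{2\ell+1}$. Modulo $\xi^{2\ell+2}$ we have $q^2\equiv0$, and so
\begin{align*}
p^{2\ell+1}&\equiv(1+\xi)^{\ell+1/2}-(2\ell+1)(1+\xi)^\ell q\\
&=-2\ell\,(1+\xi)^{\ell+1/2}+(2\ell+1)(1+\xi)^\ell p .
\end{align*}
The last term is a polynomial of degree $2\ell$. The coefficient of $\xi^{2\ell+1}$ is thus $-2\ell\binom{\ell+1/2}{2\ell+1}$. It is nonzero because $\ell+1/2$ is not an integer. \qed

\subsection{Proof of Lemma~\ref{l-servers}}\label{a-servers}

We use induction on $m$ and, for fixed $m$, on $|\FF|$.

Suppose first that the members of $\FF$ are pairwise disjoint. There are at most $m$ of them. Choose a party in each, and let the servers be the one-member committees on these parties. If this gives fewer than $m$ servers, add arbitrary one-member committees.

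Otherwise two distinct members $H_1,H_2$ share a party $v$. Run the constructions for $\FF\setminus\{H_1\}$ and for $\FF\setminus\{H_2\}$. Let $T$ consist of their $2m$ servers together with $v$.

Assume that $H\in\FF$ consists of honest parties, that all deals succeed and that none cancels. Then $T$ contains two honest parties. Indeed, if $H\notin\{H_1,H_2\}$, each construction supplies an honest server. If $H$ is $H_1$ or $H_2$, one construction supplies an honest server, and $v$ is honest.

If $m=1$, then $|T|=3$ and the committee on $T$ is the required server.

If $m\ge2$, perform a deal of order $m$ with hosts $T$. Let the first server be the committee on the $2m+1$ red cards. Let $\FF'$ be the family of all sets of $2m-1$ blue cards. There are $(m-1)(2m+1)$ blue cards, and
\[
m(2m-1)=(m-1)(2m+1)+1 .
\]
Hence $\FF'$ has no $m$ pairwise disjoint members. The induction hypothesis for $m-1$, applied to $\FF'$, gives the other $m-1$ servers.

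The new deal has a pair, whose $2m$ cards are all honest. As the deal does not cancel, the pair holds either at least $m+1$ red cards or at most one. In the first case the red committee is honest. In the second case at least $2m-1$ blue cards are honest, so one of the other servers is honest. \qed

\subsection{Privacy of the protocol}\label{a-privacy}

Fix $H\in\HH$ and two datasets that differ only in row $n$ and in columns of $H$. By Lemma~\ref{l-remove}, it suffices to compare the ideal views. If $H\cap S=\emptyset$, the changed entries are never used. We may therefore assume $H\in\FF$. Fix $j_0\in H$.

Condition on all randomness used for the other rows, and on $\eta_j$ for $j\ne j_0$. The outcome of the deals for row $n$ is independent of the data. If one fails, the changed entries are again unused. So condition on all of them succeeding. The deals are then independent.

Next go through these deals in order. In each, condition on the randomness used for the hands and signs of all hosts outside its pair, or of all hosts if it has no pair. This determines the union of the pair's hands. It also determines which cards are honest, since the pair's cards are honest however they are split. By induction, the pair of each deal is determined by what was conditioned on in earlier deals. It follows that:
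\begin{itemize}
\item all honesty labels are now fixed, and so is the set of deals that cancel;
\item the divisions of the pairs' cards remain uniform and independent from deal to deal, so Lemma~\ref{l-deal}(i) applies to each deal independently.
\end{itemize}
Finally, condition on the remaining tapes of the dishonest parties.

The law of everything we have conditioned on is the same for both datasets. The ideal view is now the same function, for both datasets, of
\begin{equation}\label{e-pair}
\bigl(z_n\nu_{nm},\ z_n+\eta_{j_0}\bigr),\qquad\text{where } z_n=\chi(x_n)\,\sigma_n\,\nu_{n1}\cdots\nu_{n,m-1}.
\end{equation}
The signs of honest servers and the noise $\eta_{j_0}$ are still independent of everything else, with their original laws. By Lemma~\ref{l-servers}, one of three cases holds.

\begin{enumerate}
\item \emph{A deal cancels.} Then $\sigma_n$ is uniform by Lemma~\ref{l-deal}(i). The law of \eqref{e-pair} does not depend on $\chi(x_n)$.
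\item \emph{A server $i<m$ is honest.} Then \eqref{e-pair} depends on the data only through $\chi(x_n)\nu_{ni}$. This is randomized response with $\lambda\le\tau$.
\item \emph{The last server is honest.} Then the first entry of \eqref{e-pair} is uniform and independent of the second. Since $z_n\in\{\pm1\}$, the probability of each value of the second entry changes by a factor of at most $e^\eps$.
\end{enumerate}
In every case the likelihood ratio is at most $e^\eps$. Averaging over the conditioning shows that the protocol is $\eps$-private. \qed

\subsection{Accuracy and general queries}\label{a-accuracy}

The variables $z_n\in\{0,\pm1\}$ are independent. By Lemma~\ref{l-deal}(ii),
\[
\E z_n=\kappa\lambda^{m-1}\chi(x_n).
\]
Put $\eta=\sum_j\eta_j$, so that $\E\eta^2\le8k/\eps^2$. If $|\eta|\le N$, then $Z-\sum_nz_n=\eta$. Otherwise $|Z-\sum_nz_n|\le3N\le3|\eta|$. Therefore
\begin{equation}\label{e-mse}
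\E(\hat t-t_\chi)^2\le\frac{2N+144k/\eps^2}{\kappa^2\lambda^{2(m-1)}} .
\end{equation}
For $m\ge2$ and $N\ge1/\eps^2$, this is $O(N/\eps^{2(m-1)})$. For $m=1$ there are no deals, so $z_n=\chi(x_n)$ exactly and the error is at most $72k/\eps^2$.

The estimate $0$ always has error $O(N^2)$. It covers the remaining case $m\ge2$, $N<1/\eps^2$, in which $\Psi=N^2$. Thus each product can be estimated with error $O(\Psi)$.

For a general $f$, fix $a_j\in\mathcal X_j$ for each $j$. The constant $1$ and the functions $\chi_{j,b}=1-2\cdot\mathbf 1\{x_j=b\}$, for $b\ne a_j$, form a basis of the functions on $\mathcal X_j$. Expand $f$ in the product basis.

Suppose that $\prod_{j\in S}\chi_{j,b_j}$ has a nonzero coefficient, with $S\neq\emptyset$. Take the mixed difference over the values $\{a_j,b_j\}$, $j\in S$. It removes every basis element that does not contain this product. It maps the others to linearly independent functions of the remaining features. Hence $S$ is an interaction, and the family $\FF$ of Section~\ref{s-protocol} has no $m+1$ pairwise disjoint members.

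If $f$ has $L$ nonconstant terms, estimate them independently with budget $\eps/L$ each, and combine the estimates. The likelihood ratios multiply, so the result is $\eps$-private. Its error is $O(\Psi(N,\eps))$. \qed

\section{Proof of the lower bound}\label{a-lower}

\subsection{Reduction to a broadcast protocol}\label{a-reduce}

Let $H_1,\dots,H_m\in\HH$ be pairwise disjoint and meet an interaction $S$. Pick $j_i\in H_i\cap S$. The set $\{j_1,\dots,j_m\}$ is an interaction. Restrict each of these features to two suitable values, coded as $\pm1$, and fix the other features. Then $f$ becomes a function $g$ on $\{\pm1\}^m$ whose multilinear expansion has a coefficient $\Delta\ne0$ on the full product.

Partition the holders into groups $U_i\supseteq H_i$. Let $\pi$ consist of all messages between different groups, together with $\hat t$. Regarding each group as one holder, $\pi$ is the transcript of a broadcast protocol. Each message between groups has an endpoint outside $H_i$. Hence $\pi$ is a function of the view of $[k]\setminus H_i$, and is $(\eps,\delta)$-private for the entries of column $j_i$. This holds for every $i$.

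From now on the columns are numbered $1,\dots,m$. The probability of any initial part of $\pi$ is a product of one function of each column. A new message changes only the factor of its sender. With uniform entries, the posterior is therefore a product $\mu_1\otimes\dots\otimes\mu_m$ of laws on $\{\pm1\}^N$. A message from holder $j$ changes only $\mu_j$, and preserves it in conditional expectation.

\subsection{Proof of Lemma~\ref{l-info}}\label{a-info}

\paragraph{What privacy gives.}
Let $C_j$ be the covariance matrix of the final posterior $\mu_j$. Let $b_{nj}$ be the mean of $x_{nj}$ given $\pi$ and all other entries, and put
\[
d_{nj}=\E\bigl[(b_{nj}^2-\tau^2)_+\bigm|\pi\bigr]\in[0,s].
\]
Fix the other entries, and let $P_\pm$ be the laws of $\pi$ for $x_{nj}=\pm1$. Then $b_{nj}=(P_+-P_-)/(P_++P_-)$. Since $(1+\tau)/(1-\tau)=e^\eps$,
\[
\E(b_{nj}-\tau)_+=\frac{1-\tau}2\sum_\pi\bigl(P_+(\pi)-e^\eps P_-(\pi)\bigr)_+\le\frac{(1-\tau)\delta}2 .
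\]
The same holds for $-b_{nj}$. Using $(b^2-\tau^2)_+\le(1+\tau)(|b|-\tau)_+$ for $|b|\le1$ gives the first inequality in
\begin{equation}\label{e-unpred}
\E d_{nj}\le\delta,\qquad C_j\succeq(s-d_{nj})\,e_ne_n^{\mathsf T}.
\end{equation}
For the second, let $a\in\mathbb R^N$ and condition on the other entries of column $j$. This gives
\[
a^{\mathsf T}C_ja\ge a_n^2\,\E[1-b_{nj}^2\mid\pi]\ge a_n^2(s-d_{nj}).
\]

\paragraph{Two matrix functions.}
For a law $\mu$ on $\{\pm1\}^N$, let $u$ be its mean, $B$ its second moment matrix, and $C=B-uu^{\mathsf T}$. Define
\[
A(\mu)=4s^2(C+sI)^{-1},\qquad G(\mu)=B-3sI+A(\mu)=uu^{\mathsf T}+(C-sI)^2(C+sI)^{-1}.
\]
Then $0\preceq A\preceq4sI$, $G\succeq uu^{\mathsf T}$, and $G-A$ is affine in $\mu$. In the semidefinite order, $C$ is concave in $\mu$, and matrix inversion is decreasing and convex. So $A$ and $G$ are convex in $\mu$.

Write $A_j=A(\mu_j)$ and $G_j=G(\mu_j)$. At the end of the protocol, \eqref{e-unpred} gives $\bigl((C_j+sI)^{-1}\bigr)_{nn}\le1/(2s-d_{nj})$. Therefore
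\begin{equation}\label{e-diag}
G_j(n,n)\le1-3s+\frac{4s^2}{2s-d_{nj}}\le\tau^2+2d_{nj}\le2 .
\end{equation}

\paragraph{The potential.}
For $N\times N$ matrices put
\[
\langle M_1,\dots,M_m\rangle=\sum_{n,n'}\prod_jM_j(n,n').
\]
This form is multilinear. By the Schur product theorem it is nonnegative on positive semidefinite arguments, and hence monotone in each of them. Define
\[
\Phi=\langle G_1,\dots,G_m\rangle-\sum_{j=1}^m\langle G_1,\dots,G_{j-1},A_j,G_{j+1},\dots,G_m\rangle .
\]
Consider $\Phi$ as a function of one $\mu_i$. The first term and the term $j=i$ combine into a linear function of $G_i-A_i$, which is affine in $\mu_i$. Each remaining term is minus a monotone linear function of $G_i$, which is concave in $\mu_i$. Thus $\Phi$ is concave in each $\mu_i$ separately. By Jensen's inequality, no message increases $\E\Phi$.

At the start, $C_j=I$ and $G_j=\tau^4I/(1+s)$, so $\Phi\le N\tau^{2m}$. At the end, let $u_j$ be the mean of $\mu_j$. Monotonicity gives
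\[
\Phi\ge\Bigl(\sum_n\prod_ju_j(n)\Bigr)^2-4s\sum_j\sum_n\prod_{i\ne j}G_i(n,n).
\]
The sum being squared is the conditional mean in the lemma. By \eqref{e-diag}, replacing one factor at a time,
\[
\prod_{i\ne j}G_i(n,n)\le\tau^{2(m-1)}+2^{m-1}\sum_{i\ne j}d_{ni}.
\]
Taking expectations, the quantity in the lemma is at most
\[
N\tau^{2m}+4mN\bigl(\tau^{2(m-1)}+2^{m-1}m\delta\bigr)\le N\gamma .
\]
\qed

\subsection{Proof of the lower bound in Theorem~\ref{t-main}}

Let $R$ be the worst-case mean squared error of a private protocol, restricted as in Appendix~\ref{a-reduce}. We may assume $R<\infty$. Put $F=\max|f|$.

\paragraph{The case $m=1$.}
Let $r=\min\{N,\lfloor1/\eps\rfloor\}$. Take two datasets that differ in $r$ entries and whose query values differ by $2r|\Delta|$. Let $E$ be the event that $\hat t$ is at distance less than $r|\Delta|$ from the first value, and put $\alpha=R/(r\Delta)^2$.

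The probability of $E$ is at least $1-\alpha$ on the first dataset, and at most $\alpha$ on the second. Applying privacy $r$ times gives
\[
1-\alpha\le e\alpha+er\delta\le e\alpha+e/10 .
\]
Hence $\alpha\ge1/6$, and $R\ge(\Delta^2/24)\min\{N^2,1/\eps^2\}$.

\paragraph{The case $m\ge2$ with $\gamma\le\Delta^2/(16F^2)$.}
Let $U$ be the uniform law on $\{\pm1\}^m$, and let $\chi$ be the product of the coordinates. For $0\le\rho\le1/2$, draw the rows independently from $P_\rho=(1+\rho\chi)U$. Put $\theta(\rho)=\E_\rho t_g$ and $\psi(\rho)=\E_\rho\hat t$. Then
\[
\theta(1/2)-\theta(0)=N\Delta/2,\qquad|\psi-\theta|\le\sqrt R,\qquad
\bigl(\E_\rho(\hat t-\theta(\rho))^2\bigr)^{1/2}\le\sqrt R+F\sqrt N .
\]

We have $P_\rho=\frac12U+\frac12P_{2\rho}$. So declare each row \emph{free} with probability $1/2$, draw the free rows from $U$, and draw the others from $P_{2\rho}$. Let $W$ record which rows are free and the values of the other rows. Put $Y=\sum_{n\text{ free}}\chi(x_n)$.

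Since $dP_\rho/d\rho=\chi U$, differentiating the product law gives $\psi'(\rho)=2\E_\rho[\hat t\,Y]$. Given $W$, we have a private broadcast protocol on at most $N$ uniform rows. Lemma~\ref{l-info} shows that $\bar Y=\E[Y\mid\pi,W]$ satisfies $\E_\rho\bar Y^2\le N\gamma$. As $\E_\rho Y=0$ and $\hat t$ is part of $\pi$,
\[
|\psi'(\rho)|=2\bigl|\E_\rho[(\hat t-\theta(\rho))\bar Y]\bigr|\le2(\sqrt R+F\sqrt N)\sqrt{N\gamma}.
\]
Integrating over $[0,1/2]$ yields
\[
N|\Delta|/2\le2\sqrt R+\sqrt{RN\gamma}+FN\sqrt\gamma .
\]
The last term is at most $N|\Delta|/4$. It follows that
\[
R\ge\frac{\Delta^2}{144}\min\{N^2,\ N/\gamma\}.
\]

\paragraph{The case $m\ge2$ with $\gamma>\Delta^2/(16F^2)$.}
Here $N/\gamma=O(N)$, so it suffices to prove $R\ge cN$. Fix features $3,\dots,m$ so that the coefficient $\Delta'$ of the product of the first two features satisfies $|\Delta'|\ge|\Delta|$. This is possible because $\Delta$ is a signed average of these coefficients.

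Let the first two columns $X_1,X_2$ be uniform. Given $\pi$ they are independent, with means $u_1,u_2$ and covariances $C_1,C_2$ satisfying \eqref{e-unpred}. The query equals $\Delta'(X_1-u_1)^{\mathsf T}(X_2-u_2)$ plus a function of $X_1$ and a function of $X_2$. The first term is orthogonal to the other two under the posterior. Hence
\[
R\ge\E\Var(t_g\mid\pi)\ge\Delta^2\,\E\tr(C_1C_2).
\]

Orthogonalize the centered entries of $X_1$ in increasing order, and those of $X_2$ in decreasing order. This gives $C_j=L_jL_j^{\mathsf T}$, with $L_1$ lower triangular and $L_2$ upper triangular. Each $L_j(n,n)^2$ is the variance of a linear combination in which $x_{nj}$ has coefficient $1$. By \eqref{e-unpred} it is at least $s-d_{nj}$. The matrix $L_2^{\mathsf T}L_1$ has diagonal entries $L_1(n,n)L_2(n,n)$, so
\[
\tr(C_1C_2)=\|L_2^{\mathsf T}L_1\|_{\mathrm F}^2\ge\sum_n(s-d_{n1})(s-d_{n2}).
\]
Thus $R\ge\Delta^2N(s^2-2\delta)\ge\Delta^2N/4$.

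\medskip
In both cases with $m\ge2$ we have $R\ge c\min\{N^2,N/\gamma\}$. The assumption on $\delta$ gives $\gamma=O(\eps^{2(m-1)})$, which completes the proof. \qed

\section{Proof of Theorem~\ref{t-single}}\label{a-single}

Run the construction of Lemma~\ref{l-servers} for $\HH$ once. If a deal fails, publish a uniform sign. Otherwise let all $m$ servers draw signs $\nu_1,\dots,\nu_m$ of mean $\lambda$, and announce
\[
y=\operatorname{sgn}(\kappa)\,f(x)\,\sigma\,\nu_1\cdots\nu_m,
\]
where $\sigma$ is the product of the signs of the deals. By Lemma~\ref{l-deal}(ii), $\E_xy=|\kappa|\lambda^mf(x)$, and $\lambda\ge\eps/4$. Privacy follows from the conditioning of Appendix~\ref{a-privacy} and its first two cases: either a deal cancels, or an honest server applies randomized response.

For the converse, take $m$ pairwise disjoint members of $\HH$ and one feature in each. Condition on all other features, and form $\pi$ as in Appendix~\ref{a-reduce}. Given $\pi$, the $m$ chosen features are independent. By $\eps$-privacy each has mean at most $\tau$ in absolute value. Thus $|\E[f(x)\mid\pi]|\le\tau^m$. Since $y$ is part of $\pi$, we obtain $\E[yf(x)]\le\tau^m$. \qed

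\end{document}
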